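\documentclass[a4paper,10pt]{article}
\usepackage{a4wide}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\minmod}{minmod}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\wout}{w^{\mathrm{out}}}
\newcommand{\win}{w^{\mathrm{in}}}

\title{On the Telegrapher's equations in lossy power networks:\\
an elementary proof of well-posedness and Lyapunov stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the Telegrapher's equations on a finite network with positive line
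parameters, prescribed generator voltages and prescribed load currents. We give a
short proof of the result of Fokken and G\"ottlich that this problem is well-posed
for compatible $H^1$ data and exponentially stable, and that its sinusoidal solutions
correspond to solutions of the powerflow equations. The solution is written down by
means of one explicit integral and one Neumann series, without semigroup theory. The
proof also yields decay in the supremum norm for unequal lines and shows that the
admittance matrices are always invertible. In addition we check directly that, under
the CFL condition and in the absence of boundaries, their splitting scheme is Lyapunov
stable.
\end{abstract}

\noindent\textbf{AMS subject classifications:} 35L50, 93D05, 65M06\\
\textbf{Keywords:} Telegrapher's equations, networks, well-posedness, exponential stability

\section{Introduction}\label{sec:intro}

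An electric grid can be described at two levels of detail. The Telegrapher's equations
resolve voltage and current along every line, while the powerflow equations keep only
one complex voltage per node. The second description is justified if the first one
forgets its initial state and settles into a sinusoidal regime. This is the main result
of Fokken and G\"ottlich \cite{FG21}: with linear coupling conditions the network
problem is well-posed (their Lemma~3), two solutions with the same coupling data
approach each other exponentially in $L^2$ (Proposition~4), and the sinusoidal
solutions are the powerflow solutions (Section~3).

The decay estimate is a short energy computation, which we keep. The work lies in
constructing solutions that are regular enough for it. In \cite{FG21} this involves an
abstract theory of boundary value problems, a resolvent argument based on the
Paley--Wiener theorem, Stone's theorem, bounded perturbation of generators and
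variation of constants. The most economical treatment we know is that of Gernandt and
Hinsen \cite{GH22}. They write the generator as a bounded perturbation of a
skew-adjoint block operator and bring in the inputs through boundary triplets.
Semigroup theory is also used in \cite{EK18}, and in \cite{KMN21}, where the range
condition of the Lumer--Phillips theorem is verified. A different line of work follows
characteristics. It reduces lossless networks to difference equations
\cite{CMS15,BFLP19}. With lower order terms, a fixed point argument gives $L^2$
solutions, see e.g.\ \cite{HO21}, whose $H^1$ regularity is then a separate matter.

Our proof rests on the following observation. For the lossless network with a source
that is constant in time, the solution is the integral of an $L^2$ function over a
moving interval. Its $H^1$ regularity and its coupling conditions can be read off from
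this formula. If we take the \emph{time derivative} as the unknown, the lossy solution
becomes a superposition of such integrals. Existence, regularity and the inhomogeneous
coupling conditions are thus obtained in a single step. We need no generation theorem,
adjoint, resolvent, lifting of boundary data or approximation by smooth solutions.
Beyond calculus in $H^1$ of an interval, we use only the continuity of translations in
$L^2$ and the Neumann series.

The ingredients are classical, and our contribution is their arrangement. Wave
variables with orthogonal scattering at the nodes are standard in circuit theory and
for quantum graphs \cite{KS99}. Our series is a Dyson--Phillips series around a shift,
a possibility pointed out in \cite{KMN21}. Gaining regularity by one integration in
time is the idea behind integrated semigroups \cite{Are87}, and the energy of the time
derivative is used in \cite{EK18}. No result of these papers is needed below.

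Section~\ref{sec:solution} contains the network setting and the proof of
well-posedness and stability. Section~\ref{sec:powerflow} derives the relation to the
powerflow equations. For completeness, Section~\ref{sec:scheme} treats the stability of
the numerical scheme of \cite{FG21} on a grid without boundaries.

\section{Solving the Telegrapher's equations on a network}\label{sec:solution}

Let $(\mathscr V,\mathscr E)$ be a finite directed graph without isolated nodes, whose
nodes are divided into generators and loads, $\mathscr V=\mathcal G\,\dot\cup\,\mathcal L$.
An edge $e$ is an interval $[0,\ell_e]$ with constants $R_e,L_e,G_e,C_e>0$. On it,
voltage and current $u_e=(v_e,i_e)$ obey
\begin{equation}\tag{TE}\label{TE}
  C_e\partial_t v_e+\partial_x i_e+G_ev_e=0,\qquad
  L_e\partial_t i_e+\partial_x v_e+R_ei_e=0 .
\end{equation}
Every edge can be traversed in two directions, which we call \emph{arcs} $a$ and
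$\bar a$. An arc inherits the parameters and the voltage of its edge. Its current is
$i_a=i_e$ if it points along $e$, and $i_a=-i_e$ otherwise. Then \eqref{TE} holds on
every arc, with $x$ measured from the start of that arc. We write $\mathscr A$ for the
set of arcs and $\mathscr A_r$ for those starting at the node $r$. The coupling
conditions of \cite{FG21} read
\begin{align}
  v_a(t,0)&=v_{a'}(t,0) &&\text{for } a,a'\in\mathscr A_r,\ r\in\mathscr V,\tag{CC}\label{CC}\\
  v_a(t,0)&=v_g(t) &&\text{for } a\in\mathscr A_g,\ g\in\mathcal G,\tag{KCg}\label{KCg}\\
  -\textstyle\sum_{a\in\mathscr A_l}i_a(t,0)&=i_l(t) &&\text{for } l\in\mathcal L.\tag{KCl}\label{KCl}
\end{align}
Throughout, the \emph{coupling data} $v_g,i_l$ belong to $H^1(0,T)$ for every $T>0$.

Let $X=\prod_eL^2(0,\ell_e)^2$ and $H^1=\prod_eH^1(0,\ell_e)^2$. We give $X$ the
Hilbert norm defined by the Lyapunov function
\[
  \mathcal V(u)=\norm u^2=\frac12\sum_{e\in\mathscr E}\int_0^{\ell_e}\bigl(C_ev_e^2+L_ei_e^2\bigr)\dd x .
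\]
The loss operator $F:(v_e,i_e)\mapsto(\frac{G_e}{C_e}v_e,\frac{R_e}{L_e}i_e)$ is
bounded on $X$, and
\begin{equation}\label{eq:mu}
  \langle Fu,u\rangle\ge\mu\norm u^2,\qquad
  \mu=\min_{e\in\mathscr E}\min\Bigl(\frac{R_e}{L_e},\frac{G_e}{C_e}\Bigr)>0 .
\end{equation}
A \emph{solution} is a function which satisfies \eqref{TE} and the coupling conditions
and lies, for every $T$, in
\[
  Z_T=C^1([0,T];X)\cap C([0,T];H^1).
\]
Its initial value is necessarily \emph{compatible}, that is, it lies in $H^1$ and
satisfies the coupling conditions at $t=0$.

We now pass to wave variables. On the arc $a$ we use the travel time
$y=\sqrt{L_aC_a}\,x$ as coordinate. It ranges over $[0,\tau_a]$ with
$\tau_a=\sqrt{L_aC_a}\,\ell_a$. With $\kappa_a=(C_a/L_a)^{1/4}$ we set
\begin{equation}\label{eq:waves}
  w_a(y)=\tfrac12\bigl(\kappa_av_a+\kappa_a^{-1}i_a\bigr)(x),
  \quad\text{so that}\quad
  w_{\bar a}(\tau_a-y)=\tfrac12\bigl(\kappa_av_a-\kappa_a^{-1}i_a\bigr)(x).
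\end{equation}
This change of variables is invertible, preserves $H^1$ and gives
$\norm u^2=\sum_a\int_0^{\tau_a}w_a^2\dd y$. We therefore identify $u$ with $w$ and
keep the symbols $X$, $H^1$ and $F$. For a family $f=(f_a)$ of functions we abbreviate
\[
  f|_y=\bigl(f_a(y)\bigr)_{a\in\mathscr A},\qquad
  f|_{\tau+y}=\bigl(f_a(\tau_a+y)\bigr)_{a\in\mathscr A}.
\]

\begin{lemma}\label{lem:waves}
There are an orthogonal matrix $S$ and a vector $b(t)$, given by a fixed linear map
applied to the values $v_g(t),i_l(t)$, such that \eqref{TE} and the coupling conditions
are equivalent to
\begin{equation}\label{eq:transport}
  \partial_tw+\partial_yw+Fw=0,\qquad \mathscr Lw:=w|_0-S\,w|_\tau=b(t).
\end{equation}
\end{lemma}

\begin{proof}
Dropping the index, \eqref{TE} reads
\[
  \partial_t(\kappa v)+\partial_y(\kappa^{-1}i)+\tfrac GC\,\kappa v=0,\qquad
  \partial_t(\kappa^{-1}i)+\partial_y(\kappa v)+\tfrac RL\,\kappa^{-1}i=0 .
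\]
Sum and difference are the equations for $w_a$ and $w_{\bar a}$.

At a node $r$ consider the vectors $\wout=(w_a(0))$, $\win=(w_{\bar a}(\tau_a))$ and
$\kappa=(\kappa_a)$, indexed by $a\in\mathscr A_r$. By \eqref{eq:waves}, condition
\eqref{CC} says that $\wout+\win=v\kappa$ for a number $v$, the node voltage. Moreover
$\sum_ai_a(0)=\kappa^T(\wout-\win)$. At a generator $v=v_g$, while at a load
\eqref{KCl} becomes $v\abs\kappa^2=2\kappa^T\win-i_l$. So the conditions at $r$ are
\[
  \wout=-\win+v_g\kappa
  \qquad\text{or}\qquad
  \wout=\Bigl(\frac{2\kappa\kappa^T}{\abs\kappa^2}-\mathrm{Id}\Bigr)\win-\frac{i_l}{\abs\kappa^2}\,\kappa ,
\]
respectively. In both cases $\win$ is multiplied by an orthogonal matrix. Every arc has
one start and one end, so these blocks form an orthogonal matrix $S$.
\end{proof}

\subsection{Well-posedness and stability}

We first solve the problem without losses, for a source $f$ that does not depend on
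time.

\begin{lemma}\label{lem:lossless}
For every $T>0$ there is a bounded linear map $(f,h)\mapsto d$ from
$X\times L^2(0,T)^{\mathscr A}$ to $Z_T$ such that
\[
  d(0)=0,\qquad \partial_td+\partial_yd=f,\qquad \mathscr Ld(t)=\int_0^th(s)\dd s .
\]
\end{lemma}

\begin{proof}
Extend each $f_a$ from $(0,\tau_a)$ to $(-T,\tau_a)$ by the rule
\[
  f|_y=S\,f|_{\tau+y}+h(-y),\qquad -T<y<0 .
\]
The right-hand side evaluates $f$ only at points which exceed $y$ by at least
$\min_a\tau_a$. So the rule defines the extension in finitely many steps, each of which
is linear and bounded in $L^2$. Put
\[
  d_a(t,y)=\int_{y-t}^yf_a(\eta)\dd\eta .
\]
Then $\partial_td_a=f_a(y-t)$ and $\partial_yd_a=f_a(y)-f_a(y-t)$. This gives the
differential equation and, since translations are continuous in $L^2$, also $d\in Z_T$
with the required bound. Finally,
\[
  \mathscr Ld(t)=\int_{-t}^0\bigl(f|_y-S\,f|_{\tau+y}\bigr)\dd y=\int_0^th(s)\dd s. \qedhere
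\]
\end{proof}

For $h=0$ we write $d(t)=D(t)f$ and $\partial_td(t)=\dot D(t)f$. By the lemma, the
operators $D(t):X\to H^1$ and $\dot D(t):X\to X$ are uniformly bounded and strongly
continuous on $[0,T]$, and
\begin{equation}\label{eq:D}
  D(t)f=\int_0^t\dot D(s)f\dd s,\qquad
  \partial_yD(t)f=f-\dot D(t)f,\qquad \mathscr LD(t)f=0 .
\end{equation}

\begin{thm}\label{thm:main}
On every network as above the following holds.
\begin{enumerate}[label=(\alph*)]
\item For every compatible $u_0$ there is exactly one solution with $u(0)=u_0$. It
  depends continuously in $Z_T$ on $u_0\in H^1$ and $v_g,i_l\in H^1(0,T)$.
\item The difference $\zeta$ of two solutions with the same coupling data satisfies
  \[ \mathcal V(\zeta(t))\le e^{-2\mu t}\,\mathcal V(\zeta(0)),\qquad t\ge0. \]
\item With a constant $c$ depending only on the network, it also satisfies
  \[ \norm{\zeta(t)}_\infty+\norm{\zeta(t)}_{H^1}\le c\,e^{-\mu t}\norm{\zeta(0)}_{H^1},\qquad t\ge0 . \]
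\end{enumerate}
\end{thm}

\begin{proof}
\emph{Existence.} Fix $T$ and let $w_0$ be $u_0$ in wave variables. Take $d$ from
Lemma~\ref{lem:lossless} for
\[
  f=-\partial_yw_0-Fw_0,\qquad h=\dot b .
\]
On $C([0,T];X)$ define $(Kz)(t)=\int_0^t\dot D(t-s)Fz(s)\dd s$. If $c_0$ bounds
$\norm{\dot D(t)F}$, induction gives
$\norm{(K^nz)(t)}\le\frac{(c_0t)^n}{n!}\sup_s\norm{z(s)}$. Hence
$z=\sum_{n\ge0}(-K)^n\dot d$ converges and satisfies $z=\dot d-Kz$. We claim that
\begin{equation}\label{eq:formula}
  w(t)=w_0+d(t)-\int_0^tD(t-s)Fz(s)\dd s
\end{equation}
solves \eqref{eq:transport} on $[0,T]$.

The integrand is continuous in $(t,s)$ with values in $H^1$. So $w\in C([0,T];H^1)$,
and $\partial_y$ and $\mathscr L$ may be taken under the integral. We apply the three
identities \eqref{eq:D} in turn, the first together with Fubini's theorem:
\begin{align*}
  w(t)&=w_0+\int_0^t(\dot d-Kz)(s)\dd s=w_0+\int_0^tz(s)\dd s,\\
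  \partial_yw(t)&=\partial_yw_0+f-\dot d(t)-\int_0^tFz(s)\dd s+(Kz)(t)=-Fw(t)-z(t),\\
  \mathscr Lw(t)&=\mathscr Lw_0+b(t)-b(0)=b(t).
\end{align*}
The last equality is the compatibility of $w_0$. The first line shows that $w\in Z_T$,
$w(0)=w_0$ and $\partial_tw=z$, and the other two lines are then \eqref{eq:transport}.
Every step from $(w_0,b)$ to $w$ is linear and bounded, which proves continuous
dependence.

\emph{Decay and uniqueness.} The difference $\zeta$ of two solutions on $[0,T]$ solves
\eqref{eq:transport} with $b=0$. As $S$ is orthogonal, the vectors $\zeta|_0$ and
$\zeta|_\tau$ have the same length. So \eqref{eq:mu} gives
\[
  \frac{\mathrm d}{\mathrm dt}\norm\zeta^2
  =\sum_{a\in\mathscr A}\bigl(\zeta_a(t,0)^2-\zeta_a(t,\tau_a)^2\bigr)-2\langle F\zeta,\zeta\rangle
  \le-2\mu\norm\zeta^2 .
\]
This proves (b) and uniqueness. In particular the solutions for different $T$ agree
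where both are defined, which completes (a).

\emph{Supremum norm.} Apply (b) to $\zeta(\cdot+\varepsilon)-\zeta$, divide by
$\varepsilon$ and let $\varepsilon\downarrow0$. We obtain
$\norm{\partial_t\zeta(t)}\le e^{-\mu t}\norm{\partial_t\zeta(0)}$. Now
$\norm\zeta+\norm{\partial_t\zeta}=\norm\zeta+\norm{\partial_y\zeta+F\zeta}$ is
equivalent to $\norm\zeta_{H^1}$, because $F$ is bounded. On intervals the $H^1$ norm
controls the supremum norm, and (c) follows.
\end{proof}

Parts (a) and (b) are Lemma~3 and Proposition~4 of \cite{FG21}, with the same rate and
with the smoothness of the coupling data made explicit. Part (c) contains their
Proposition~5, which assumes $H^2$ initial data and equal parameters on all lines.

\begin{remark}\label{rem:L2}
Compatible initial values always exist: take $w_0$ affine on each arc with
$w_0|_0=b(0)$ and $w_0|_\tau=0$. Adding test functions shows that they are dense in
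$X$. By (b), the solution map therefore extends uniquely by continuity to all
$u_0\in X$, with values in $C([0,T];X)$. These generalized solutions again satisfy (b).
\end{remark}

\section{From periodic solutions to the powerflow equations}\label{sec:powerflow}

We write $j$ for the imaginary unit and admit complex solutions, to which
Theorem~\ref{thm:main} applies through their real and imaginary parts. Fix $\omega>0$
and let $m\in\mathbb Z$. We recall the usual phasor computation, as in \cite{FG21}. The
function $(V(x),I(x))e^{jm\omega t}$ solves \eqref{TE} on a line if and only if
\begin{equation}\label{eq:ode}
  V'=-(R+jm\omega L)I,\qquad I'=-(G+jm\omega C)V .
\end{equation}
Let $\gamma=\sqrt{R+jm\omega L}\,\sqrt{G+jm\omega C}$ with principal roots. Both roots
have argument in $(-\frac\pi4,\frac\pi4)$, so $\Re\gamma>0$ and
$\sinh(\gamma\ell)\ne0$. On an arc from $r$ to $s$, the end voltages $V^r,V^s$ thus
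determine exactly one solution of \eqref{eq:ode}, namely
\[
  V(x)=\frac{V^r\sinh(\gamma(\ell-x))+V^s\sinh(\gamma x)}{\sinh(\gamma\ell)},\qquad
  I(x)=-\frac{V'(x)}{R+jm\omega L}.
\]
For a vector $\mathbf V=(V^r)\in\mathbb C^{\mathscr V}$ of node voltages, let
$U_m[\mathbf V]$ be the resulting function on the network. The net currents which it
feeds into the lines define the \emph{admittance matrix} $Y_m$:
\[
  (Y_m\mathbf V)^r=\sum_{a\in\mathscr A_r}I_a(0)
  =\sum_{a\in\mathscr A_r}\frac{\gamma_a}{R_a+jm\omega L_a}\,
   \frac{V^r\cosh(\gamma_a\ell_a)-V^{s(a)}}{\sinh(\gamma_a\ell_a)},
\]
where $s(a)$ is the end node of $a$. Hence $U_m[\mathbf V]e^{jm\omega t}$ is a solution
for the coupling data $\hat V^ge^{jm\omega t}$, $\hat I^le^{jm\omega t}$ exactly if
\begin{equation}\label{eq:nodal}
  V^g=\hat V^g\quad(g\in\mathcal G),\qquad (Y_m\mathbf V)^l=-\hat I^l\quad(l\in\mathcal L).
\end{equation}

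\begin{prop}\label{prop:periodic}
The system \eqref{eq:nodal} has exactly one solution for every right-hand side. If the
coupling data have period $\Theta=2\pi/\omega$, there is exactly one $\Theta$-periodic
solution $u^{\mathrm{per}}$. Its $m$th Fourier coefficient is $U_m[\mathbf V_m]$, where
$\mathbf V_m$ solves \eqref{eq:nodal} for the $m$th Fourier coefficients of the data.
\end{prop}

\begin{proof}
The system is square. If $\mathbf V$ solves it with right-hand side zero, then
$U_m[\mathbf V]e^{jm\omega t}$ is a solution with zero coupling data and constant norm.
It vanishes by Theorem~\ref{thm:main}(b), so $\mathbf V=0$.

For periodic data take any solution $u$, see Remark~\ref{rem:L2}.
Theorem~\ref{thm:main}(c), applied to $u(\cdot+\Theta)-u$, gives
\[
  \sup_{t\ge0}\norm{u(t+(n+1)\Theta)-u(t+n\Theta)}_{H^1}=O(e^{-\mu n\Theta}).
\]
So $u(\cdot+n\Theta)$ converges uniformly in $H^1$, and by \eqref{TE} the time
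derivatives converge uniformly in $X$. The limit is a periodic solution. The difference
of two periodic solutions is periodic and decays, so it is zero. Finally, multiply
\eqref{TE} and the coupling conditions for $u^{\mathrm{per}}$ by $e^{-jm\omega t}$ and
average over a period. After an integration by parts in $t$, this gives \eqref{eq:ode},
\eqref{CC} and \eqref{eq:nodal} for the Fourier coefficient.
\end{proof}

Since the set of loads is arbitrary, $Y_m$ and all its principal submatrices are
invertible. The singular cases that \cite[Section~3]{FG21} allows for therefore do not
occur when $R_e,L_e,G_e,C_e>0$. For invertibility results on lumped networks, see
\cite{KP17,TM20}.

\subsection{Prescribed powers}

We call $u=\sqrt2\,\Re(Ue^{j\omega t})$, with complex $U\in H^1$, a \emph{sinusoidal
state} if it satisfies \eqref{TE} and \eqref{CC}. Its complex power at the node $r$ is
$V^r(I^r)^*$, where $V^r$ is the voltage of $U$ at $r$ and $I^r$ is the net current
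which $U$ feeds into the lines there. For real powers $P_r$ and reactive powers $Q_r$,
the \emph{powerflow equations} are
\begin{equation}\label{eq:powerflow}
  P_r+jQ_r=V^r\sum_{s\in\mathscr V}(Y_1)_{rs}^*\,(V^s)^*,\qquad r\in\mathscr V .
\end{equation}
Their trigonometric form arises by writing $V^r=\abs{V^r}e^{j\phi_r}$ and separating
real and imaginary parts.

\begin{prop}\label{prop:powerflow}
The map $\mathbf V\mapsto\sqrt2\,\Re(U_1[\mathbf V]e^{j\omega t})$ is a bijection from
the solutions of \eqref{eq:powerflow} onto the sinusoidal states with complex powers
$P_r+jQ_r$. Every solution with the same generator voltages and load currents as such a
state converges to it like $O(e^{-\mu t})$, in $H^1$ and uniformly on the network.
\end{prop}

\begin{proof}
The functions $e^{\pm j\omega t}$ are linearly independent. So $U$ defines a sinusoidal
state if and only if it satisfies \eqref{eq:ode} with $m=1$ and \eqref{CC}, that is,
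$U=U_1[\mathbf V]$ for a unique $\mathbf V$. Then $I^r=(Y_1\mathbf V)^r$, and the
complex power is the right-hand side of \eqref{eq:powerflow}. The convergence is
Theorem~\ref{thm:main}(c).
\end{proof}

As in \cite{FG21}, stability refers to the linear coupling conditions, and no claim is
made that \eqref{eq:powerflow} is solvable for given powers.

\section{Stability of the numerical scheme}\label{sec:scheme}

On a single line the variables $\xi^\pm=\frac12(i\pm\sqrt{C/L}\,v)$ satisfy
$\xi_t+\lambda\diag(1,-1)\xi_x+B\xi=0$ with $\lambda=1/\sqrt{LC}$. The matrix $B$ has
the eigenvectors $(1,1)^T$ and $(1,-1)^T$, with eigenvalues $R/L$ and
$G/C$.\footnote{The matrix printed in \cite{FG21} is $2B$. The proof below applies to
it as well, with $2\mu$ in place of $\mu$.} One step of the scheme in \cite{FG21}
consists of a multiplication by $M=\exp(-B\Delta t/2)$, a transport step, and a second
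multiplication by $M$. Let $\nu=\lambda\Delta t/\Delta x$ and $\beta=\nu(1-\nu)$. The
transport step for $\eta=\xi^+$ is
\[
  \hat\eta_k=\eta_k-\nu\delta_k-\tfrac\beta2(\sigma_k-\sigma_{k-1}),\qquad
  \delta_k=\eta_k-\eta_{k-1},\qquad \sigma_k=\minmod(\delta_k,\delta_{k+1}),
\]
and the step for $\xi^-$ is its mirror image. Here $\minmod$ returns the argument of
smaller modulus if both have the same sign, and zero otherwise. Like Propositions~6
and~8 of \cite{FG21}, the next statement disregards boundaries, so $k$ runs through
$\mathbb Z$. We put
\[
  \mathcal V(\xi)=\frac12\sum_k\norm{\xi_k}_2^2,\qquad
  \TV(\xi)=\sum_k\norm{\xi_{k+1}-\xi_k}_1 .
\]
The argument for the total variation is Harten's \cite{Har83}. For earlier results on
the quadratic stability of limited schemes, see \cite{KPT05,Des23}.

\begin{prop}
If $0<\nu\le1$ and $\xi^0$ is square summable, the iterates of the scheme satisfy
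\[
  \mathcal V(\xi^{n+1})\le e^{-2\mu\Delta t}\,\mathcal V(\xi^n),\qquad
  \TV(\xi^{n+1})\le e^{-\mu\Delta t}\TV(\xi^n).
\]
\end{prop}

\begin{proof}
Let $m_1,m_2>0$ be the eigenvalues of $M$. Its diagonal entries are $\frac12(m_1+m_2)$
and its other entries are $\frac12(m_1-m_2)$. Hence
$\norm M_1=\norm M_2=\max(m_1,m_2)\le e^{-\mu\Delta t/2}$. It remains to see that the
transport step increases neither $\sum\abs{\delta_k}$ nor $\sum\eta_k^2$.

We can write $\sigma_k=p_k\delta_k$ and $\sigma_{k-1}=q_k\delta_k$ with
$p_k,q_k\in[0,1]$. Then $\hat\eta_k=\eta_k-c_k\delta_k$, where
$c_k=\nu+\frac\beta2(p_k-q_k)$ lies in $[0,1]$ because $\beta\le\min(\nu,1-\nu)$. So
$\hat\delta_k=(1-c_k)\delta_k+c_{k-1}\delta_{k-1}$, which gives
$\sum\abs{\hat\delta_k}\le\sum\abs{\delta_k}$.

The sequence $\eta_k-\nu\delta_k$ has square sum $\sum\eta_k^2-\beta\sum\delta_k^2$ and
forward differences $\nu\delta_k+(1-\nu)\delta_{k+1}$. Expanding $\sum\hat\eta_k^2$ and
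summing the mixed term by parts, we find
\[
  \sum_k\eta_k^2-\sum_k\hat\eta_k^2
  =\beta\sum_k\delta_k^2\Bigl[\nu(1-p_k)+(1-\nu)(1-q_k)-\tfrac\beta4(p_k-q_k)^2\Bigr].
\]
The bracket is nonnegative, since its first two terms add up to at least
$\beta(2-p_k-q_k)\ge\beta\abs{p_k-q_k}\ge\beta(p_k-q_k)^2$.
\end{proof}

\section{Summary and open questions}

Formula \eqref{eq:formula} solves the network problem directly in the class of
functions for which the energy computation is valid. Uniqueness, decay in $L^2$ and in
the supremum norm, invertibility of the admittance matrices and convergence to the
powerflow solutions all follow from that one computation. Two questions raised in
\cite{FG21} are not addressed here. One is the stability of the numerical coupling
conditions at the nodes, and the other is a time-dependent model in which the nodes
prescribe power instead of voltage or current.

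\end{document}
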